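\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\T}{\boldsymbol{T}}
\newcommand{\Ad}{\mathbf{Ad}}
\newcommand{\SE}{\mathbb{SE}(3)}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\YY}{\mathcal{Y}}

\begin{document}

\begin{frontmatter}

\title{A Short Stability Proof for a Nonlinear Stochastic Pose Filter
on the Special Euclidean Group 3}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hashim, Brown and McIsaac introduced a nonlinear stochastic filter for
position and attitude on $\SE$ and stated that its errors are semi-globally
uniformly ultimately bounded (SGUUB) in mean square. We give a short,
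self-contained proof of their theorem. As in the original analysis, the
velocity measurements carry a constant bias and Stratonovich noise, the pose
is reconstructed exactly, the initial attitude error is not a half-turn, and
the design parameter $\varepsilon$ is small. The bound on the inertial-frame
noise covariance used in the original proof is relaxed to a growth condition,
which holds whenever the true position and the sensor covariance are bounded.
An example shows that the theorem is false if this condition is dropped. The
proof leaves the covariance estimate out of the potential function and needs
only the directional derivatives of two scalars. It also bounds the second
moment of the Rodrigues vector, which the original potential function does not
control.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The pose of a rigid body consists of its attitude and its position, and a pose
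filter estimates both from noisy velocities and from observations of known
directions and landmarks. The observations alone give an algebraic
reconstruction \cite{wahba,markley}. Velocity data can be added through
Kalman-type filters, reviewed in \cite{survey}, or through nonlinear
complementary filters on $\SO$ \cite{mahony} and $\SE$ \cite{hua11,hua15}.
The observers in \cite{mahony,hua11,hua15} compensate for a constant velocity
bias, and their analysis is deterministic. Stochastic analyses of nonlinear
attitude filters appear in \cite{galante,hashimSO3}.

Hashim, Brown and McIsaac \cite{source} proposed a stochastic filter on $\SE$
that adapts to both the bias and the noise covariance; see also \cite{thesis}.
Their main result \cite[Theorem~2]{source} says that the errors approach a
neighborhood of the equilibrium and are SGUUB in mean square. The proof writes
the error system in Rodrigues coordinates, computes its Wong--Zakai drift and
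two Hessian traces, and balances the resulting terms against the covariance
adaptation law. We know of no other proof. The later work \cite{hashimlewis}
treats different estimators, and measures their attitude error by a bounded
distance in place of the Rodrigues vector.

Two observations lead to a much shorter argument:
\begin{enumerate}
\item[1)] the covariance estimate is a stable linear filter with a bounded
nonnegative input, so it need not enter the potential function; and
\item[2)] the It\^o terms grow no faster than the damping, whose coefficient
is proportional to $1/\varepsilon$.
\end{enumerate}
The argument also closes a gap. The attitude term of the potential function in
\cite{source} is at most $1$. That function therefore lacks the lower bound
required by \cite[Lemma~1]{source}, and a bound on its mean gives no moment of
the Rodrigues vector. We use the squared norm of this vector itself.

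The proof in \cite{source} relies on two hypotheses that are not listed in the
statement of the theorem: the reconstructed pose equals the true pose, and the
noise has bounded covariance after it is carried to the inertial frame. We keep
the first and weaken the second (Assumptions~\ref{as:1} and~\ref{as:2}). Under
these assumptions, for an initial attitude error other than a half-turn and for
$\varepsilon$ below an explicit threshold, we show that
\begin{enumerate}
\item[1)] the filter is defined for all time and its errors are regulated to a
neighborhood of the equilibrium;
\item[2)] all errors, the Rodrigues vector included, are SGUUB in mean square;
and
\item[3)] the ultimate bound on the pose error can be made arbitrarily small by
the choice of gains.
\end{enumerate}

Several ingredients come from earlier work. The quartic position term and its
cancellation against the bias law are taken from \cite{source}, which builds on
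the quartic functions of \cite{deng}; such cancellations are standard for
deterministic observers \cite{hua11,hua15}. Berkane and Tayebi \cite{berkane}
use the Rodrigues vector to analyze deterministic attitude filters, and show
how gains that grow near a half-turn improve robustness. Squaring a potential
function to reach higher moments is a standard device, and the closing
stopping-time argument is Khasminskii's \cite{khasminskii}. No lemma of
\cite{source} is used.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:problem}
states the model. Section~\ref{sec:filter} contains the filter, the theorem and
its proof. Section~\ref{sec:example} shows that a hypothesis on the transported
noise is needed, and Section~\ref{sec:conclusion} concludes.

\section{Notation and Mathematical Background}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm and $[a]_\times$ for the matrix of
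$w\mapsto a\times w$. The subscripts $\Omega$ and $V$ select the first and the
last three entries of a vector in $\RR^6$. For $R\in\SO$, $P\in\RR^3$ and
$\xi=[a^\top,v^\top]^\top\in\RR^6$, let
\[
\T=\begin{bmatrix}R&P\\0&1\end{bmatrix}\in\SE,\qquad
[\xi]_\wedge=\begin{bmatrix}[a]_\times&v\\0&0\end{bmatrix},\qquad
\Ad_{\T}=\begin{bmatrix}R&0\\ [P]_\times R&R\end{bmatrix},
\]
so that $\T[\xi]_\wedge\T^{-1}=[\Ad_{\T}\xi]_\wedge$.

Put $\|R\|_I=\frac14\mathrm{Tr}\{\mathbf I_3-R\}\in[0,1]$, and define
$\boldsymbol\Upsilon_a(R)$ by
$[\boldsymbol\Upsilon_a(R)]_\times=\frac12(R-R^\top)$. A rotation through an
angle $\theta\in[0,\pi)$ about a unit axis $n$ has the Rodrigues vector
$\rho=\tan(\theta/2)\,n$. This vector is a global coordinate on the rotations
other than half-turns. From $\|R\|_I=\sin^2(\theta/2)$ and
$\boldsymbol\Upsilon_a(R)=\sin(\theta)\,n$ we get
\begin{equation}\label{eq:rod}
\boldsymbol\Upsilon_a(R)=2(1-\|R\|_I)\,\rho,\qquad
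\|\boldsymbol\Upsilon_a(R)\|^2=4\|R\|_I(1-\|R\|_I)\le1 .
\end{equation}

For a smooth function $F$ of $\T$, let $D_\xi F$ and $D_\xi^2F$ be the first
and second derivatives of $s\mapsto F(\T\exp(s[\xi]_\wedge))$ at $s=0$. The
classical rigid-body kinematics \cite{shuster} then read
\begin{equation}\label{eq:kin}
D_\xi R=R[a]_\times,\qquad D_\xi P=Rv,\qquad
D_\xi\rho=\tfrac12\left(a+\rho\times a+\rho\rho^\top a\right).
\end{equation}

\section{Problem Formulation in the Stochastic Setting}\label{sec:problem}

The true pose $\T$, its locally integrable body-frame velocity
$\YY(t)\in\RR^6$ and the measured velocity $\YY_m$ satisfy
\begin{equation}\label{eq:model}
\dot{\T}=\T[\YY]_\wedge,\qquad
\YY_m\,dt=(\YY+b)\,dt+\sum_{j=1}^6\QQ_j\circ d\beta_j .
\end{equation}
Here $b$ is a constant bias, $\beta$ is a standard Brownian motion in $\RR^6$,
and $\QQ_j$ is the $j$th column of a bounded measurable matrix function
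$\QQ(t)$. The symbol $\circ$ means that equations driven by $\YY_m$ are read in
the sense of Stratonovich. A fixed vector $\sigma\in\RR^6$ stands for the
unknown covariance bound; its value plays no role in the proof.

The filter produces estimates $\hat{\T}$, $\hat b$ and $\hat\sigma$, with
errors
\[
\tilde{\T}=\T\hat{\T}^{-1},\qquad
\tilde R=R\hat R^\top,\qquad
\tilde P=P-\tilde R\hat P,\qquad
\tilde b=b-\hat b,\qquad
\tilde\sigma=\sigma-\hat\sigma .
\]
Let $\tilde\rho$ be the Rodrigues vector of $\tilde R$, and let
$Z=[\tilde\rho^\top,\tilde P^\top,\tilde b^\top,\tilde\sigma^\top]^\top
\in\RR^{18}$. The equilibrium set
$\mathcal S=\{\tilde{\T}=\mathbf I_4,\ \tilde b=0,\ \tilde\sigma=0\}$ is the
point $Z=0$. The noise acts on the error through the inertial-frame vectors
\[
\xi_j=[a_j^\top,v_j^\top]^\top=\Ad_{\hat{\T}}\QQ_j,\qquad j=1,\dots,6 .
\]

\begin{assum}\label{as:1}
The pose $\T_y$ reconstructed from the observed directions and landmarks equals
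$\T$.
\end{assum}

This is the convention of \cite{source}, whose proof identifies
$\T_y\hat{\T}^{-1}$ with $\T\hat{\T}^{-1}$. It is stated explicitly in
\cite{hashimlewis}.

\begin{assum}\label{as:2}
There is a constant $\nu\ge0$, independent of the gains and of the initial
condition, such that almost surely, for as long as the filter is defined,
\begin{equation}\label{eq:noise}
\sum_j\|a_j\|^2\le\nu,\qquad
\sum_j\|v_j\|^2\le\nu\,(1+\|\tilde P\|^2).
\end{equation}
\end{assum}

The proof in \cite{source} assumes more. It takes $\sigma$ to bound the
diagonal of the transported covariance $\sum_j\xi_j\xi_j^\top$, and this gives
\eqref{eq:noise} with $\nu=\sum_i\sigma_i$. Assumption~\ref{as:2} also follows
from bounds on the data alone. Suppose that $\|P(t)\|\le p$ and
$\sum_j\|\QQ_j(t)\|^2\le q$ for all $t$. Since $\|a_j\|\le\|\QQ_j\|$,
$\|v_j\|^2\le(1+\|\hat P\|^2)\|\QQ_j\|^2$ and
$\|\hat P\|\le p+\|\tilde P\|$, one may take $\nu=2q(1+p^2)$.

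\begin{defn}\label{def:1}
Let $\Xi\subset\RR^{18}$ be a compact set of initial errors. The error is
\emph{regulated to a neighborhood of} $\mathcal S$ if, for each $\delta>0$,
there is a bounded set that contains $Z(t)$ with probability at least
$1-\delta$ for every $Z(0)\in\Xi$ and every sufficiently large $t$. It is
\emph{SGUUB in mean square} if, for each such $\Xi$ and a suitable choice of
gains, there are $\vartheta$ and $t_0$ with $\E[\|Z(t)\|^2]<\vartheta$ for all
$Z(0)\in\Xi$ and $t>t_0$.
\end{defn}

Besides It\^o's formula, we use one textbook fact \cite{mao}. If the
coefficients of an It\^o equation in $\RR^n$ are measurable in time, locally
bounded, and locally Lipschitz in the state uniformly on bounded time
intervals, then the equation has a unique strong solution up to the time at
which it leaves every bounded set.

\section{Stability of the Stochastic Complementary Filter on $\SE$}
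\label{sec:filter}

\subsection{The Pose Filter}

Let $k_p,k_w,k_b,k_\sigma,\gamma,\bar\pi$ and $\varepsilon$ be positive, and
abbreviate
\[
k=k_pk_w,\qquad \kappa=k/\varepsilon,\qquad \lambda=\gamma k_b,\qquad
r=\|\tilde R\|_I,\qquad \Upsilon=\boldsymbol\Upsilon_a(\tilde R).
\]
After the block matrices are multiplied out and the two correction terms are
merged into one vector $u$, the filter of \cite[Section~4.2]{source} is
\begin{align}
\dot{\hat{\T}}&=\hat{\T}\left[\YY_m-\hat b+\Ad_{\hat{\T}}^{-1}u\right]_\wedge,
\label{eq:fT}\\
u_\Omega&=\Big(\kappa\,\frac{2-r}{1-r}+k\sum_{i=1}^3\hat\sigma_i\Big)\Upsilon
+\frac{\mathrm{diag}(\Upsilon)\,\hat\sigma_\Omega}{2(1-r)},\qquad
u_V=\kappa\,\tilde R^\top\tilde P,\label{eq:fu}\\
\dot{\hat b}&=-\gamma\,\Ad_{\hat{\T}}^\top
\begin{bmatrix}r\Upsilon\\4\|\tilde P\|^2\tilde R^\top\tilde P\end{bmatrix}
-\gamma k_b\hat b,\label{eq:fb}\\
\dot{\hat\sigma}_i&=\bar\pi\,(f_i-k_\sigma\hat\sigma_i),\qquad
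f_i=\frac{r\,\Upsilon_i^2}{4(1-r)}+kr\|\Upsilon\|^2\quad(i\le3),\qquad
f_i=0\quad(i\ge4).\label{eq:fs}
\end{align}

\subsection{Stability Analysis}

Our potential function is
\begin{equation}\label{eq:Phi}
\Phi=\|\tilde\rho\|^2+\lambda U^2,\qquad
U=\|\tilde P\|^4+\frac{1}{2\gamma}\|\tilde b\|^2 ,
\end{equation}
and the bounds involve the constants
\[
c=8\nu+\frac{(1+k_b\|b\|)^2}{2k_b},\qquad C=1+\nu+2c^2 .
\]

\begin{thm}[{Theorem~2 of \cite{source}, with explicit constants}]\label{thm:1}
Let the system \eqref{eq:model} drive the filter
\eqref{eq:fT}--\eqref{eq:fs} under Assumptions~\ref{as:1} and~\ref{as:2}. Let
$Z(0)\in\RR^{18}$, and choose $m\ge0$ with $\hat\sigma_i(0)\ge-m$ for $i\le3$.
Fix any positive $k_p,k_w,k_b,k_\sigma,\gamma,\bar\pi$, and let $\varepsilon$
be so small that
\begin{equation}\label{eq:gain}
\kappa=k/\varepsilon\ \ge\ 1+\lambda+6\nu+1/k_b+(1+6k)m .
\end{equation}
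Then the closed loop has a unique strong solution on $[0,\infty)$, along which
$\tilde R$ is never a half-turn, and the following hold.
\begin{enumerate}
\item[1)] The errors $(\tilde{\T},\tilde b,\tilde\sigma)$ are regulated to a
neighborhood of $\mathcal S$. More precisely, for all $t\ge0$,
\begin{align}
\E[\Phi(t)]&\le\Phi(0)\,e^{-\lambda t}+C/\lambda,\label{eq:main}\\
\|\tilde\sigma(t)\|&\le\|\hat\sigma(0)\|\,e^{-\bar\pi k_\sigma t}
+\|\sigma\|+\sqrt3\,(1+k)/k_\sigma\qquad\text{almost surely}.\label{eq:sig}
\end{align}
\item[2)] The error $Z$ is SGUUB in mean square, and
\begin{equation}\label{eq:ult}
\limsup_{t\to\infty}\E[\|\tilde\rho\|^2]\le\frac C\lambda,\qquad
\limsup_{t\to\infty}\E[\|\tilde P\|^2]\le\frac{C^{1/4}}{\lambda^{1/2}},\qquad
\limsup_{t\to\infty}\E[\|\tilde b\|^2]\le\frac{2\sqrt C}{k_b}.
\end{equation}
\end{enumerate}
\end{thm}

\noindent\textbf{Proof.}
Put $x=\|\tilde\rho\|^2$, $y=\|\tilde P\|^2$ and
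$\eta=\Ad_{\hat{\T}}\tilde b$. Note that
$\|\eta_\Omega\|\le\|\tilde b\|$ and
$\lambda U=\lambda y^2+\frac{k_b}2\|\tilde b\|^2$.

\medskip\noindent\emph{Step 1: error dynamics.}
By \eqref{eq:model} and \eqref{eq:fT}, the noise term of $d\hat{\T}^{-1}$ is
$-\sum_j[\QQ_j]_\wedge\hat{\T}^{-1}\circ d\beta_j$. It is linear in
$\hat{\T}^{-1}$, so its It\^o correction is
$\frac12\sum_j[\QQ_j]_\wedge^2\hat{\T}^{-1}dt$. The product rule gives the
It\^o equation
\begin{equation}\label{eq:err}
d\tilde{\T}=\tilde{\T}\Big(-[u+\eta]_\wedge
+\tfrac12\sum_j[\xi_j]_\wedge^2\Big)dt
-\sum_j\tilde{\T}[\xi_j]_\wedge\,d\beta_j .
\end{equation}
Substituting $\hat{\T}=\tilde{\T}^{-1}\T(t)$ makes all coefficients smooth in
$Z$, so there is a unique solution up to the explosion time of $Z$. For smooth
$F(\tilde{\T},\tilde b)$, It\^o's formula reads
$dF=\LL F\,dt-\sum_jD_{\xi_j}F\,d\beta_j$, where
\begin{equation}\label{eq:gen}
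\LL F=-D_{u+\eta}F-\dot{\hat b}^\top\frac{\partial F}{\partial\tilde b}
+\frac12\sum_jD_{\xi_j}^2F
\end{equation}
and the directions are held fixed while differentiating. Applying
\eqref{eq:kin} twice, with $\xi=[a^\top,v^\top]^\top$, gives
\begin{align}
D_\xi x&=(1+x)\,\tilde\rho^\top a, &
D_\xi^2x&=\tfrac12(1+x)\left(\|a\|^2+3(\tilde\rho^\top a)^2\right)
\le2(1+x)^2\|a\|^2,\label{eq:dx}\\
D_\xi y&=2\tilde P^\top\tilde Rv, &
D_\xi^2y&=2\|v\|^2+2\tilde P^\top\tilde R(a\times v)
\le3\|v\|^2+y\|a\|^2.\label{eq:dy}
\end{align}

\medskip\noindent\emph{Step 2: covariance estimate.}
By \eqref{eq:rod}, $0\le f_i\le1+k$. Solving the linear equation
\eqref{eq:fs} gives
\[
0\le\hat\sigma_i(t)-e^{-\bar\pi k_\sigma t}\hat\sigma_i(0)\le(1+k)/k_\sigma ,
\]
with equality on the left for $i\ge4$. This proves \eqref{eq:sig} up to the
explosion time, and it shows that $\hat\sigma_i(t)\ge-m$ for $i\le3$. Since
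$\Upsilon=2(1-r)\tilde\rho$, it follows from \eqref{eq:fu} that
\begin{equation}\label{eq:damp}
\tilde\rho^\top u_\Omega
=\Big(2\kappa(2-r)+2k(1-r)\sum_{i=1}^3\hat\sigma_i\Big)x
+\sum_{i=1}^3\hat\sigma_i\tilde\rho_i^2
\ \ge\ \big(2\kappa-(1+6k)m\big)x .
\end{equation}

\medskip\noindent\emph{Step 3: position and bias.}
In the first-order part of $\LL U$, the term
$-4y\tilde P^\top\tilde R\eta_V$ coming from $y^2$ cancels against
\eqref{eq:fb}. What remains is
\[
-4\kappa y^2+r\Upsilon^\top\eta_\Omega+k_b\tilde b^\top(b-\tilde b)
\ \le\ -4\kappa y^2-\frac{k_b}2\|\tilde b\|^2+\frac{(1+k_b\|b\|)^2}{2k_b}.
\]
For the second-order part of $\LL(U^2)$, the chain rule, \eqref{eq:dy} and
$y^2\le U$ give
\[
D_\xi^2(U^2)=(4U+8y^2)(D_\xi y)^2+4Uy\,D_\xi^2y
\le4Uy\left(15\|v\|^2+y\|a\|^2\right).
\]
By \eqref{eq:noise},
$\frac12\sum_jD_{\xi_j}^2(U^2)\le32\nu\,Uy(1+y)\le2U(8\nu+24\nu y^2)$.
Since $4\kappa-24\nu\ge\lambda$ by \eqref{eq:gain}, we obtain
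\begin{equation}\label{eq:LU}
\LL(U^2)\le2U\Big(c-(4\kappa-24\nu)y^2-\frac{k_b}2\|\tilde b\|^2\Big)
\le2U(c-\lambda U).
\end{equation}

\medskip\noindent\emph{Step 4: attitude.}
By \eqref{eq:dx}, \eqref{eq:damp} and \eqref{eq:noise},
\[
\LL x\le-\big(2\kappa-(1+6k)m\big)x(1+x)+(1+x)\sqrt x\,\|\tilde b\|
+\nu(1+x)^2 .
\]
Now use, in turn,
\[
\sqrt x\,\|\tilde b\|\le\frac{x}{2k_b}+\lambda U,\qquad
(1+x)\lambda U\le(1+x)^2+\tfrac12\lambda^2U^2,\qquad
(1+x)^2\le1+2x(1+x).
\]
The coefficient of $-x(1+x)$ becomes
$2\kappa-(1+6k)m-\frac1{2k_b}-2(1+\nu)$, which is at least $\lambda$ by
\eqref{eq:gain}. Hence
\begin{equation}\label{eq:Lx}
\LL x\le-\lambda x+1+\nu+\tfrac12\lambda^2U^2 .
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
Add $\lambda$ times \eqref{eq:LU} to \eqref{eq:Lx} and use
$2c\lambda U\le2c^2+\frac12\lambda^2U^2$. The result is
\[
\LL\Phi\le-\lambda\Phi+C .
\]
For $n>\Phi(0)$, let $\tau_n$ be the first time at which $\Phi=n$. Up to
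$\tau_n$ the vector $Z$ is bounded, by \eqref{eq:Phi} and Step~2, and so is
each $D_{\xi_j}\Phi$, by \eqref{eq:noise}. It\^o's formula for
$e^{\lambda t}\Phi$ therefore gives
\[
n\,\mathbb P\{\tau_n\le t\}
\le\E\left[e^{\lambda\min(t,\tau_n)}\,\Phi(\min(t,\tau_n))\right]
\le\Phi(0)+\frac C\lambda\,e^{\lambda t}.
\]
Thus $\tau_n\to\infty$ almost surely, the solution is global with
$\tilde\rho$ finite, and Fatou's lemma gives \eqref{eq:main}. Because
$x\le\Phi$, $y^4\le\Phi/\lambda$ and $\|\tilde b\|^4\le4\lambda\Phi/k_b^2$,
Jensen's inequality gives \eqref{eq:ult}. On a compact set of initial errors,
$\Phi(0)$ and $\hat\sigma(0)$ are bounded and one value of $m$ suffices, so the
estimates are uniform there. Hence $Z$ is SGUUB in mean square, and Chebyshev's
inequality shows that it is regulated to a neighborhood of $\mathcal S$.
\hfill$\square$

\begin{rem}
The constant $C$ depends only on $\nu$, $\|b\|$ and $k_b$. If $\gamma$ is
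increased and $\varepsilon$ is then chosen to satisfy \eqref{eq:gain}, the
first two bounds in \eqref{eq:ult} tend to zero and the third is unchanged.
The pose error is thus driven to an arbitrarily small neighborhood of the
origin, in mean square and in probability. No proof can give the same for
$\tilde\sigma$, since \eqref{eq:fs} forces $\tilde\sigma_V\to\sigma_V$. The
almost sure limit in \cite[Remark~1]{source} is not part of the theorem and is
not claimed here.
\end{rem}

\begin{rem}
If $\hat\sigma(0)\ge0$, for instance $\hat\sigma(0)=0$, then $m=0$ and one
value of $\varepsilon$ serves all initial values of $\tilde\rho$, $\tilde P$
and $\tilde b$. The condition $k_pk_w>4.5$ imposed in \cite{source} is not
needed.
\end{rem}

\begin{rem}
Two variants of the model appear in \cite{source}. In its equation (36),
$\YY_m$ is a given signal and the noise is moved into the equation for $\T$.
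The product rule then gives \eqref{eq:err} again, so the estimates are the
same. A slowly varying bias adds the term $\tilde b^\top\dot b/\gamma$ in
Step~3. It is covered by replacing $k_b\|b\|$ with
$\sup_t(k_b\|b\|+\|\dot b\|/\gamma)$ in the definition of $c$, provided that
this supremum is finite.
\end{rem}

\section{Example}\label{sec:example}

A bound on the sensor covariance alone cannot replace Assumption~\ref{as:2}.
Gyroscope noise enters $\tilde P$ with a lever arm that grows with the distance
of the body from the origin. Let $e_1,e_2,e_3$ be the standard basis of
$\RR^3$.

\begin{prop}
Let $R(t)=\mathbf I_3$, $P(t)=te_1$, $b=0$ and $\QQ=\mathbf I_6$, and let
Assumption~\ref{as:1} hold. For every choice of gains, the filter
\eqref{eq:fT}--\eqref{eq:fs} has no global solution with
$\limsup_{t\to\infty}\E[\|\tilde P\|^2+\|\tilde b\|^2]<\infty$.
\end{prop}

\noindent\textbf{Proof.}
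For $j\le3$ we have $\tilde Ra_j=e_j$ and
$\tilde Rv_j=(P-\tilde P)\times e_j$. For $j\ge4$ we have $a_j=0$ and
$\tilde Rv_j=e_{j-3}$. Using
$\sum_{j\le3}e_j\times(w\times e_j)=2w$ in \eqref{eq:gen} and \eqref{eq:dy},
we find for $y=\|\tilde P\|^2$ that
\[
\LL y=2t^2+3-2\kappa y
-2\tilde P^\top\big(P+P\times\tilde b_\Omega+\tilde b_V\big),\qquad
\sum_j(D_{\xi_j}y)^2\le4(1+t^2)\,y .
\]
Suppose that $\E[y+\|\tilde b\|^2]$ is bounded for $t\ge t_0$. By the second
relation, the stochastic integral in $dy$ is a martingale from $t_0$ on. By the
first, $\E[\LL y]=2t^2+O(t)$. Hence $\E[y]\to\infty$, a contradiction.
\hfill$\square$

\section{Conclusion}\label{sec:conclusion}

With exact pose reconstruction, the noise bound \eqref{eq:noise}, an initial
attitude error other than a half-turn, and $\varepsilon$ small enough for
\eqref{eq:gain}, the errors of the stochastic pose filter of \cite{source} are
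SGUUB in mean square. The covariance estimate is bounded along every path, and
the other errors obey the single inequality $\LL\Phi\le-\lambda\Phi+C$. This
inequality gives global existence, the second moment of the Rodrigues vector,
and explicit ultimate bounds. Noise in the direction and landmark observations
lies outside the analysis, as it does in \cite{source}.

\begin{thebibliography}{99}

\bibitem{wahba}
G.~Wahba, ``A least squares estimate of satellite attitude,''
\emph{SIAM Review}, vol.~7, no.~3, p.~409, 1965.

\bibitem{markley}
F.~L. Markley, ``Attitude determination using vector observations and the
singular value decomposition,'' \emph{Journal of the Astronautical Sciences},
vol.~36, no.~3, pp.~245--258, 1988.

\bibitem{survey}
J.~L. Crassidis, F.~L. Markley, and Y.~Cheng, ``Survey of nonlinear attitude
estimation methods,'' \emph{Journal of Guidance, Control, and Dynamics},
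vol.~30, no.~1, pp.~12--28, 2007.

\bibitem{mahony}
R.~Mahony, T.~Hamel, and J.-M. Pflimlin, ``Nonlinear complementary filters on
the special orthogonal group,'' \emph{IEEE Transactions on Automatic Control},
vol.~53, no.~5, pp.~1203--1218, 2008.

\bibitem{hua11}
M.-D. Hua, M.~Zamani, J.~Trumpf, R.~Mahony, and T.~Hamel, ``Observer design on
the Special Euclidean group SE(3),'' in \emph{Proc. 50th IEEE Conference on
Decision and Control and European Control Conference}, 2011.

\bibitem{hua15}
M.-D. Hua, T.~Hamel, R.~Mahony, and J.~Trumpf, ``Gradient-like observer design
on the Special Euclidean group SE(3) with system outputs on the real projective
space,'' arXiv:1505.05450, 2015.

\bibitem{galante}
J.~M. Galante, ``Analysis of the stochastic stability and asymptotically
stationary statistics for a class of nonlinear attitude estimation
algorithms,'' Ph.D. thesis, University of Maryland, 2018.

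\bibitem{hashimSO3}
H.~A. Hashim, L.~J. Brown, and K.~McIsaac, ``Nonlinear stochastic attitude
filters on the Special Orthogonal Group 3: Ito and Stratonovich,''
arXiv:1810.03130, 2018.

\bibitem{source}
H.~A. Hashim, L.~J. Brown, and K.~McIsaac, ``Nonlinear stochastic position and
attitude filter on the Special Euclidean Group 3,'' \emph{Journal of the
Franklin Institute}, vol.~356, no.~7, pp.~4144--4173, 2019. Numbering follows
arXiv:1812.00993.

\bibitem{thesis}
H.~A. Hashim Mohamed, ``Nonlinear attitude and pose filters with superior
convergence properties,'' Ph.D. thesis, University of Western Ontario, 2019.

\bibitem{hashimlewis}
H.~A. Hashim and F.~L. Lewis, ``Nonlinear stochastic estimators on the Special
Euclidean Group SE(3) using uncertain IMU and vision measurements,''
arXiv:2003.07407, 2020.

\bibitem{deng}
H.~Deng and M.~Krsti\'c, ``Stochastic nonlinear stabilization I: A backstepping
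design,'' \emph{Systems \& Control Letters}, vol.~32, no.~3, pp.~143--150, 1997.

\bibitem{berkane}
S.~Berkane and A.~Tayebi, ``On the design of attitude observers on the Special
Orthogonal Group $SO(3)$,'' arXiv:1606.06208, 2016.

\bibitem{khasminskii}
R.~Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd~ed.
Springer, 2012.

\bibitem{shuster}
M.~D. Shuster, ``A survey of attitude representations,'' \emph{Journal of the
Astronautical Sciences}, vol.~41, no.~4, pp.~439--517, 1993.

\bibitem{mao}
X.~Mao, \emph{Stochastic Differential Equations and Applications}, 2nd~ed.
Horwood, 2007.

\end{thebibliography}

\end{document}
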